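# Weak Adaptivity Is Not Free! The Exact Price of Interval Regret under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual methods for bandits with general constraints rely on *weakly adaptive* algorithms, whose regret is small on every interval of rounds. We ask how much this property costs compared with ordinary no-regret learning, and we determine the worst case up to constant factors. We construct a bandit problem in which static regret $O(c\sqrt n)$ is achievable with high probability at every horizon $n\le T$, yet every algorithm suffers expected regret $\Omega(c\sqrt T\ln T)$ on some interval. We then give a reduction that makes any no-regret algorithm weakly adaptive and matches this bound whenever $c\ge\sqrt{\ln T}$. In this regime the price of weak adaptivity is therefore a factor $\Theta(\ln T)$ under bandit feedback, whereas it is a constant under full feedback. A gap already appears with $K$ arms, where the optimal expected interval regret against adaptive adversaries is $\Theta(\sqrt{KT\ln T})$ for $T\ge K^2$. As an application, any no-regret algorithm yields best-of-both-worlds guarantees for general constraints on all intervals at once.

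## 1 Introduction

A learner takes decisions $x_1,\dots,x_T\in\mathcal X$ and, after round $t$, sees the utility $u_t(x_t)\in[0,1]$. The learner is *no-regret* if it competes with every fixed decision from the first round onwards. It is *weakly adaptive* if it does so on every interval of rounds, with an error that may depend on the whole horizon $T$.

Bernasconi, Castiglioni and Celli [5] showed that this distinction matters for long-term constraints. In their Lagrangian framework, a no-regret primal algorithm can incur linear violations, while weak adaptivity keeps the multipliers bounded. Their counterexample separates two classes of *algorithms*. It leaves open whether the two requirements differ for *problems*:

> If a bandit problem admits static regret $c\sqrt n$ at every horizon $n$, what is the best regret achievable on all intervals of $T$ rounds?

Under full feedback the answer is $O(c\sqrt T+\sqrt{T\ln T})$, since one can start a learner in every round and aggregate them as experts [10]. Under bandit feedback a learner must be played in order to learn, so this argument fails.

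### 1.1 Technical Challenges

The usual lower bound hides a good decision in a random window [9]. It gives order $c\sqrt T$ for each window length, which is no more than the static regret. To obtain more, the losses from many window lengths must add up on a single interval and against a single comparator. That comparator must therefore be harmless to hold after its window has closed. However, a comparator that is harmless outside its window is also a good static comparator, and then the static problem becomes hard as well. We avoid this by making a decision harmless only while it is publicly announced. An announcement after the window is useless to the learner, while one before the window gives the decision away.

For the upper bound, learners of all ages must be trained continually. An old learner may have accumulated negative regret, and may then play badly for a long time, as in the example of [5]. Training it is then too expensive. Replacing it also has a cost, and the adversary can provoke many replacements. To match the lower bound, all of this must be paid for with only one logarithmic factor.

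### 1.2 Contributions

First, we show that weak adaptivity is strictly harder than no-regret learning, with no restriction on the algorithm. For $K$ arms it costs a factor $\sqrt{\ln(T/K)}$ in expected regret (Theorem 4.1). The logarithm of the horizon in fixed-share bandit algorithms is thus necessary, even for two arms. For general problems it can cost a factor $\ln T$, even when the static guarantee holds with high probability (Theorem 4.5).

Second, we show that no problem is worse. A static bound $\overline R(n)$ can always be converted into the interval bound
$$O\Big(\sum_j 2^j\,\overline R(T/4^j)+\sqrt{T\ln(T/\delta)}\,\ln T\Big)$$
(Theorem 7.1). The worst-case price at the square-root rate is therefore $\Theta(\ln T)$ (Corollary 7.2). At any rate $n^\gamma$ with $\gamma>1/2$, the price is a constant.

Finally, we apply the reduction to general constraints (Corollary 8.1).

## 2 Related Work

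**Bandits with general constraints.** Lagrangian games between regret minimizers were introduced for knapsack constraints in [12] and extended to general constraints in [7]. Weak adaptivity is used in [8, 5] to avoid knowing the Slater parameter. Those works establish it separately for each primal algorithm. For finitely many arms, [6] gives a method that does not use multipliers.

**Interval and switching regret.** Fixed share [11] gives $O(\sqrt{KT\ln(KT)})$ expected interval regret with $K$ arms [3, 14], while the static rate is $\Theta(\sqrt{KT})$ [2]. Problem-specific results are known for linear bandits [15] and convex bandits [13]. Strong adaptivity, where the bound scales with the length of the interval, is impossible under bandit feedback [9]. Adapting to an unknown number of switches is impossible against adaptive adversaries [16], and is studied for oblivious ones in [17, 19]. These impossibility results concern several guarantees required simultaneously. We know of no earlier separation between static regret and a single uniform bound on interval regret under bandit feedback. We borrow from [16, 17] the idea of withdrawing a good decision when the learner looks for it.

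**Combining bandit algorithms.** Our reduction uses dyadic blocks [10, 9]. It also uses randomly scheduled copies with restart tests, as developed for stochastic environments in [4, 18]. Biasing the weights to cancel a variance term, and paying for exploration with negative regret, are ideas found in [1, 15, 17].

## 3 Preliminaries

A *problem* consists of a decision set $\mathcal X$ and a class of utilities $u:\mathcal X\to[0,1]$. In round $t$ the adversary selects $u_t$ from the class. The learner draws $x_t$ from a distribution $\xi_t$ determined by its current state, and observes $u_t(x_t)$.

The adversary is *adaptive*: it may use the whole past and the learner's state, but not the current draw. This is the relevant model for primal-dual methods, because the multipliers depend on past decisions. The adversaries in our lower bounds use only past decisions and observations.

Write $[n]=\{1,\dots,n\}$, $[s,t]=\{s,\dots,t\}$ and $u(\xi)=\mathbb E_{x\sim\xi}\,u(x)$. Except in Theorem 4.1, we take $T$ to be a power of four.

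### 3.1 Baselines

The regret on an interval $I\subseteq[T]$ against $\xi\in\Delta(\mathcal X)$ is
$$R_I(\xi)=\sum_{t\in I}\big[u_t(\xi)-u_t(x_t)\big].$$

**Definition 3.1.** Algorithms $(\mathtt{Alg}_n)_{n\le T}$ have *static bound* $\overline R$ at confidence $\delta$ if, for every $n$, every adversary and every $\xi$, we have $\max_{k\le n}R_{[k]}(\xi)\le\overline R(n)$ with probability at least $1-\delta$.

**Definition 3.2.** An algorithm has *weakly adaptive bound* $W$ at confidence $\delta$ if, for every adversary and every $\xi$, we have $\max_IR_I(\xi)\le W$ with probability at least $1-\delta$.

**Remark 3.3.** The comparator is fixed outside the probability, which is all that Section 8 needs. For finite $\mathcal X$, a union bound gives the uniform version used in [5]. Our lower bounds hold in expectation for one interval and one comparator, so they apply to both versions.

## 4 On the Price of Weak Adaptivity

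We begin with multi-armed bandits. All omitted proofs are in the appendix.

**Theorem 4.1** (Lower bound for $K$ arms). *There are constants $\kappa,C_0>0$ with the following property. Let $K\ge2$ and $T\ge C_0K$. For every $K$-armed bandit algorithm there are an adaptive adversary, an interval $I$ and an arm $a$ such that*
$$\mathbb E\,R_I(a)\ge\kappa\sqrt{KT\ln(T/K)}.$$

This matches fixed share when $T\ge K^2$. By contrast, $\max_a\mathbb E\,R_{[T]}(a)=O(\sqrt{KT})$ is achievable against adaptive adversaries [2].

In the proof, the gap of an arm is inversely proportional to the posterior probability that it has become the best arm. Information then has the same minimum price at every level of the posterior. The learner must either buy a logarithmic amount of it or remain uncertain.

### 4.1 A Full Logarithm Can Be Necessary!

Fix a power of two $c\in[1,T^{1/4}]$ and let $L=\lfloor\frac18\log_2T\rfloor$. For $j\in[L]$ set
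$$n_j=T/4^j,\qquad \Delta_j=c/\sqrt{n_j},\qquad N_j=c\sqrt{n_j}.$$
Then $N_j\ge T^{3/8}$ and $\sum_j\Delta_j\le2T^{-1/8}$. We take $T$ large enough that this sum is at most $1/4$.

**Example 4.2.** The problem has $L$ components, and component $j$ uses the strings $S_j=\{0,1\}^{2N_j}$. In each round the adversary picks, for every $j$, a *secret* $h_{t,j}\in S_j$ and a set $A_{t,j}\subseteq S_j$ of at most $T$ *retired* strings. The score of $y\in S_j\cup\{\bot\}$ is
$$r_{t,j}(y)=\begin{cases}0&\text{if }y=\bot\text{ or }y\in A_{t,j},\\ \Delta_j&\text{if }y=h_{t,j}\notin A_{t,j},\\ -2\Delta_j&\text{otherwise.}\end{cases}$$

A decision consists of:

- a *guess* $y_j\in S_j\cup\{\bot\}$ for every $j$;
- a *watch list* $B_j\subseteq S_j$ of at most $T^3$ strings for every $j$;
- optionally, one *probe* $(j,z)$ with $z\in S_j$.

Its utility is $0$ if it contains a probe, and $\frac12+\sum_jr_{t,j}(y_j)$ otherwise. The learner also receives a signal. The signal contains all the sets $A_{t,j}$, every secret $h_{t,j}$ that lies in $B_j$, and, for a probe $(j,z)$, the parity $\langle z,h_{t,j}\rangle\bmod2$.

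**Proposition 4.3.** *For large $T$, Example 4.2 admits the static bound $O(c\sqrt n)$ at confidence $T^{-4}$. The guarantee holds for all comparators simultaneously.*

**Proposition 4.4.** *For large $T$ and every algorithm for Example 4.2, there are an adaptive adversary, an interval $I$ and a decision $x$ with $\mathbb E\,R_I(x)\ge Lc\sqrt T/4-1$.*

A string that has never been announced can be profitable from round one only if it is frequently the secret. A static learner therefore needs to search only once each time the elapsed time doubles. A weakly adaptive learner has to keep searching, and each component costs it order $c\sqrt T$.

The signal can be removed. It takes finitely many values and is determined by the two players' moves. Encode it injectively as $\sigma\in[0,1]$, and replace the utility $u$ by $(1-\epsilon)u+\epsilon\sigma$. For small enough $\epsilon\le1/(2T)$, this number determines both $u$ and the signal, and every regret changes by at most one. This gives the following result.

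**Theorem 4.5** (General lower bound). *For large $T$ and every $c\in[1,T^{1/4}]$, there is a finite bandit problem with static bound $O(c\sqrt n)$ at confidence $T^{-4}$ in which every algorithm has, against some adaptive adversary,*
$$\max_{I,x}\mathbb E\,R_I(x)=\Omega\big(c\sqrt T\ln T\big).$$
*The implied constants are universal.*

**Remark 4.6.** Example 4.2 is synthetic and has a very large decision set. Both lower bounds use adaptive adversaries. We do not determine the price against oblivious ones.

## 5 Multi-Scale Framework

Let $(\mathtt{Alg}_n)$ have static bound $\overline R\ge0$ at confidence $\delta/(2T^2)$. Put
$$\Lambda=\ln(20T^3/\delta),\qquad\eta=\sqrt{\Lambda/T},\qquad E=\sqrt{T\Lambda},$$
and assume $T\ge16\Lambda$, since otherwise the regret is trivially at most $4E$.

The *levels* are $j=0,\dots,J$, where $J$ is the largest index with $n_j=T/4^j\ge16\Lambda$. Level $j$ divides $[T]$ into $2^j$ *blocks* of length $H_j=T/2^j$. Set
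$$p_j=\frac{2^{-j}}4,\qquad P=\sum_jp_j\le\frac12,\qquad D_j=\frac{\overline R(n_j)}{p_j}+11E,\qquad D=\sum_jD_j.$$
Each level runs one copy of the base algorithm at a time. The lifetime of a copy is called an *epoch*.

**Algorithm 1.** Let $w_1$ be uniform over the levels. For $t=1,\dots,T$:

1. **Start.** Level $j$ starts a fresh copy of $\mathtt{Alg}_{n_j}$ if $t$ begins one of its blocks, or if its last epoch was just aborted. Let $\xi_{t,j}$ be the distribution of its current copy.
2. **Play.** With probability $p_j$, *train* level $j$: draw $x_t\sim\xi_{t,j}$ and update that copy only. With the remaining probability $1-P$, *exploit*: draw $x_t\sim\sum_jw_{t,j}\xi_{t,j}$ and update no copy. A copy ignores updates after its $n_j$-th.
3. **Estimate.** Set
$$\hat\mu_{t,j}=\frac{\mathbb 1[\text{train }j]\,u_t(x_t)}{p_j},\qquad\hat\nu_t=\frac{\mathbb 1[\text{exploit}]\,u_t(x_t)}{1-P}.$$
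4. **Reweight.** With $Z_t=\sum_jw_{t,j}e^{\eta\hat\mu_{t,j}-\eta^2/p_j}$, set
$$w_{t+1,j}=\Big(1-\frac1T\Big)\frac{w_{t,j}\,e^{\eta\hat\mu_{t,j}-\eta^2/p_j}}{Z_t}+\frac1{T(J+1)}.$$
5. **Test.** Abort the epoch of level $j$ if one of its suffixes $Q$ satisfies $\sum_{s\in Q}(\hat\nu_s-\hat\mu_{s,j})\ge4D_j$.

The test can be maintained with a running maximum of suffix sums. Each round therefore takes one sample from a base algorithm, at most one base update, and $O(\ln T)$ further operations.

## 6 Self-Financing Lemma

Fix a comparator $\xi$, and write
$$v_t=u_t(\xi),\qquad\mu_{t,j}=u_t(\xi_{t,j}),\qquad\nu_t=\sum_jw_{t,j}\mu_{t,j}.$$
The conditional mean of the learner's utility is $a_t=(1-P)\nu_t+\sum_jp_j\mu_{t,j}$. For a sequence $y$, let $y(Q)=\sum_{t\in Q}y_t$.

**Lemma 6.1.** *With probability at least $1-\delta$, the following hold for every level $j$ and every interval $Q$ with $|Q|\le H_j$:*

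*(a) $(\mu_j-\nu)(Q)\le D_j$;*

*(b) $|(\hat\nu-\hat\mu_j)(Q)-(\nu-\mu_j)(Q)|\le D_j$;*

*(c) $(v-\mu_j)(Q)\le D_j$ if $Q$ is a prefix of a level-$j$ epoch.*

*On the same event, $R_I(\xi)\le(v-a)(I)+2E$ for every interval $I$.*

We make no attempt to bound the number of aborted epochs. The next lemma shows that each of them pays for itself: the mixture gains over the comparator at least as much as the aborted copy can have lost.

**Lemma 6.2** (Self-financing lemma). *On the event of Lemma 6.1, every level-$j$ epoch $e$ satisfies:*

*(i) $(\nu-\mu_j)(Q)\le6D_j$ for every interval $Q\subseteq e$;*

*(ii) $(v-\nu)(Q)\le2D_j$ for every prefix $Q$ of $e$;*

*(iii) $(v-\nu)(e)\le-D_j$ if $e$ is aborted.*

## 7 General Guarantees

**Theorem 7.1.** *If the base algorithms have static bound $\overline R$ at confidence $\delta/(2T^2)$, then Algorithm 1 has, at confidence $\delta$, the weakly adaptive bound*
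$$W=6D=24\sum_{j=0}^J2^j\,\overline R(T/4^j)+66(J+1)\sqrt{T\Lambda}.$$

If $\overline R(n)=cn^\gamma$ with a fixed $\gamma>1/2$, the sum is geometric and is $O(cT^\gamma)$. If $\gamma=1/2$, all its terms are equal. Theorem 4.5 shows that the resulting logarithm is unavoidable.

**Corollary 7.2** (Exact price). *Let $T$ be large and $\sqrt{\ln T}\le c\le T^{1/4}$. Consider all bandit problems with static bound $c\sqrt n$ at confidence $T^{-4}$. In the worst case over these problems, the optimal weakly adaptive bound at confidence $1/T$ is*
$$\Theta\big(c\sqrt T\ln T\big).$$

## 8 Applications

### 8.1 Bandits with General Constraints

In the model of [5], the learner observes a reward $f_t(x_t)\in[0,1]$ and costs $\boldsymbol g_t(x_t)\in[-1,1]^m$. The pairs $(f_t,\boldsymbol g_t)$ are either i.i.d. or fixed in advance by an adversary. Let $\bar f_t,\bar{\boldsymbol g}_t$ denote their means, which in the adversarial case are the functions themselves.

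Assume that some $\xi^\circ$ satisfies $\bar g_{t,i}(\xi^\circ)\le-\rho$ for all $t$ and $i$, where $\rho>0$ is unknown. For an interval $I$, define
$$\mathtt{Opt}_I=\begin{cases}|I|\max\{\bar f(\xi):\bar{\boldsymbol g}(\xi)\le\boldsymbol0\}&\text{in the stochastic case,}\\[2pt] \frac\rho{1+\rho}\max_x\sum_{t\in I}f_t(x)&\text{in the adversarial case.}\end{cases}$$
We assume that the maxima are attained.

**Corollary 8.1.** *Consider the utilities $\frac12+\frac{f-\langle\boldsymbol\lambda,\boldsymbol g\rangle}{2M}$, where $(f,\boldsymbol g)$ is a possible input, $\boldsymbol\lambda\ge\boldsymbol0$ and $M\ge1+\|\boldsymbol\lambda\|_1$. Suppose they admit a static bound at confidence $\delta/(8T^5)$, and let $W$ be the resulting bound of Theorem 7.1 at confidence $\delta/(4T^3)$. There is an algorithm, knowing neither $\rho$ nor the input model, such that with probability at least $1-\delta$ every interval $I$ satisfies*
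$$\max_i\sum_{t\in I}g_{t,i}(x_t)=O\Big(\frac{\sqrt m\,W}\rho\Big),\qquad\mathtt{Opt}_I-\sum_{t\in I}f_t(x_t)=O\Big(\frac{\sqrt m\,W}{\rho^2}\Big).$$
*For intervals that begin at round one, the second bound is $O(\sqrt m\,W/\rho)$.*

The base algorithm need not be adaptive or scale-free. On the whole horizon, the factors multiplying $W$ in [5] are $m^2/\rho$ for violations and $m^2/\rho^2$ for regret. For finitely many arms, [6] has better dependence on $m$ and $\rho$. Corollary 8.1 applies to arbitrary decision sets.

## References

[1] A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT 2017.

[2] J.-Y. Audibert, S. Bubeck. Regret bounds and minimax policies under partial monitoring. JMLR, 2010.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[4] P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT 2019.

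[5] M. Bernasconi, M. Castiglioni, A. Celli. No-regret is not enough! Bandits with general constraints through adaptive regret minimization. arXiv, May 2024.

[6] M. Bernasconi, M. Castiglioni, A. Celli, F. Fusco. Beyond primal-dual methods in bandits with stochastic and adversarial constraints. arXiv:2405.16118.

[7] M. Castiglioni, A. Celli, A. Marchesi, G. Romano, N. Gatti. A unifying framework for online optimization with long-term constraints. arXiv:2209.07454.

[8] M. Castiglioni, A. Celli, C. Kroer. Online learning under budget and ROI constraints via weak adaptivity. ICML 2024.

[9] A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. arXiv:1502.07073.

[10] E. Hazan, C. Seshadhri. Adaptive algorithms for online decision problems. ECCC, 2007.

[11] M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.

[12] N. Immorlica, K. Sankararaman, R. Schapire, A. Slivkins. Adversarial bandits with knapsacks. JACM, 2022.

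[13] X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, A. Akhavan. Non-stationary bandit convex optimization: a comprehensive study. arXiv:2506.02980.

[14] H. Luo, C.-Y. Wei, A. Agarwal, J. Langford. Efficient contextual bandits in non-stationary worlds. arXiv:1708.01799.

[15] H. Luo, M. Zhang, P. Zhao, Z.-H. Zhou. Corralling a larger band of bandits: a case study on switching regret for linear bandits. arXiv:2202.06151.

[16] T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS 2021.

[17] J. Qian, C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418.

[18] C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT 2021.

[19] M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

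## A Omitted Proofs from Section 4

### Proof of Theorem 4.1

Name the arms $0,\dots,k$, where $k=K-1$. Set $r=1/(8T)$ and $\varepsilon=\sqrt{\ln(T/k)/(kT)}$.

**Step 1: the adversary.** Draw a hidden chain in advance, starting from $\theta_0=0$. In each round, if the chain is at $0$, it jumps with probability $r$ to a uniform element of $[k]$ and stays there.

Let $\pi_t$ be the law of $\theta_t$ given the decisions and observations before round $t$. Let $\pi_t^+$ be its law given also those of round $t$. Call round $t$ *quiet* if $\pi_{t,0}\ge3/4$. For $i\ge1$ in a quiet round, put
$$\Delta_{t,i}=\min\{1/4,\ \varepsilon/\pi_{t,i}\}.$$
In all other cases put $\Delta_{t,i}=0$. Arm $i$ pays a Bernoulli utility with mean $\frac12+\Delta_{t,i}$ if $\theta_t=i$, and with mean $\frac12-\Delta_{t,i}$ otherwise.

Choose $(t,i)$ uniformly from $[T]\times[k]$. Let $\alpha$ be the probability that $t$ is quiet and $\pi_{t,i}\ge4\varepsilon$. Let $\beta$ be the probability that $t$ is quiet and $\pi_{t,i}<4\varepsilon$. Since $\mathbb E[1-\pi_{t,0}]\le1/8$, Markov's inequality gives $\alpha+\beta\ge1/2$.

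**Step 2: regret.** Let $\mathcal R=\mathbb E\sum_t[u_t(\theta_t)-u_t(x_t)]$. Given the past, $x_t$ is independent of $\theta_t$. Given also $x_t=a$, the $t$-th term has mean
$$\sum_i\pi_{t,i}\Delta_{t,i}+(1-2\pi_{t,a})\Delta_{t,a}.$$
If $\Delta_{t,a}>0$, then $\pi_{t,a}\le1/4$. Hence
$$\mathcal R\ge\alpha\varepsilon kT+\tfrac12\,\mathbb E\sum_t\Delta_{t,x_t}.\tag{1}$$

**Step 3: information.** Let $F(\pi)=H(\pi)-(1-\pi_0)\ln k$, where $H$ is the entropy. The function $F$ is concave, is at most $\ln2$, and vanishes at the law of $\theta_0$.

The linear part of $F$ is preserved in expectation by an observation. Thus, given the past and $x_t=a$, the mean of $F(\pi_t)-F(\pi_t^+)$ is the mutual information between $\theta_t$ and the observation. Mutual information is at most the average divergence from any fixed reference law. With reference $\mathrm{Ber}(\frac12-\Delta_{t,a})$, this average is
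$$\pi_{t,a}\,\mathrm{KL}\big(\tfrac12+\Delta_{t,a}\,\big\|\,\tfrac12-\Delta_{t,a}\big)\le\frac{4\pi_{t,a}\Delta_{t,a}^2}{1/4-\Delta_{t,a}^2}\le22\,\varepsilon\Delta_{t,a}.$$
By (1), observations decrease $F$ by at most $44\varepsilon\mathcal R$ in total, in expectation.

The transition from $\pi_{t-1}^+$ to $\pi_t$ moves mass $r\pi_{t,0}/(1-r)$ from state $0$ equally to the other states. By concavity,
$$F(\pi_t)-F(\pi_{t-1}^+)\ge\frac r{1-r}\cdot\frac1k\sum_{i=1}^k\pi_{t,0}\ln\frac{\pi_{t,0}}{k\pi_{t,i}}.$$
Each summand is at least $-k\pi_{t,i}$, because $\ln y\ge-1/y$. If $t$ is quiet and $\pi_{t,i}<4\varepsilon$, the summand is at least $\frac34\ln\frac3{16k\varepsilon}$. This is at least $\frac14\ln(T/k)$ when $C_0$ is large. Telescoping yields
$$\ln2\ge\frac{rT}{1-r}\Big(\frac\beta4\ln\frac Tk-1\Big)-44\varepsilon\mathcal R.\tag{2}$$

**Step 4: conclusion.** If $\alpha\ge1/4$, then (1) gives $\mathcal R\ge\varepsilon kT/4$. Otherwise $\beta\ge1/4$, and for large $C_0$ inequality (2) gives $44\varepsilon\mathcal R\ge\ln(T/k)/200$. In both cases $\mathcal R=\Omega(\sqrt{kT\ln(T/k)})$.

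Fix a realization of the chain whose conditional regret is at least $\mathcal R$. It is constant on each of at most two intervals, and one of them carries at least half of that regret. ∎

### Proof of Proposition 4.3

Fix $n\le T$. In components with $n_j\ge n$, always guess $\bot$. Against any comparator and on any prefix, this loses at most
$$\sum_{j:\,n_j\ge n}n\Delta_j\le2c\sqrt n.$$
Treat each remaining component as follows, with $C=4096$.

**Step 1: the watch list.** Phase $0$ consists of the first $Cn_j$ rounds. Each later phase is as long as all earlier phases together. In a phase of length $\ell$, probe component $j$ in each round with probability $q=CN_j/\ell\le\Delta_j$, using a uniform $z$. Since $\sum_j\Delta_j\le1$, probes of different components can be made mutually exclusive.

For $y\in S_j$, let $\Phi(y)$ be the sum of $(-1)^{\langle z,y\rangle+\langle z,h_{t,j}\rangle}$ over the probes of component $j$ in the phase. At the end of the phase, add to the watch list every $y$ with $\Phi(y)\ge CN_j/8$. After each round, also add the retired strings just observed. Never remove a string, and stop adding strings if the list is full.

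Let $\varphi(y)$ be the fraction of rounds of a completed phase in which $y$ is the secret. The contribution $Y_t\in[-1,1]$ of round $t$ to $\Phi(y)$ has conditional mean $q\mathbb 1[h_{t,j}=y]$ and conditional second moment $q$. Therefore
$$\mathbb E_te^{\theta Y_t}\le\exp\big(\theta q\mathbb 1[h_{t,j}=y]+\theta^2q\big)\qquad\text{for }|\theta|\le1.$$
Taking $\theta=\pm1/32$ and applying Markov's inequality gives
$$\Pr\big[|\Phi(y)-CN_j\varphi(y)|\ge CN_j/16\big]\le2e^{-4N_j}.$$

Take a union bound over the $2^{2N_j}$ strings, all phases and all components, and apply a Chernoff bound to the number of probes. Since $N_j\ge T^{3/8}$, with probability at least $1-T^{-5}$:

- every phase uses at most $2CN_j$ probes;
- every completed phase selects at most 16 strings, since each selected string has $\varphi\ge1/16$;
- every string not selected in a completed phase has $\varphi\le1/4$.

The list then has at most $T^2+16T<T^3$ elements, so it never fills.

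**Step 2: unwatched strings.** Suppose $y$ is not watched in round $t$. We claim that $\sum_{s\le t}r_{s,j}(y)\le CN_j$.

If $t$ lies in phase $0$, the sum is at most $Cn_j\Delta_j=CN_j$. Otherwise let $\ell$ be the total length of the earlier phases. During those phases $y$ was never retired, and it was the secret in at most $\ell/4$ rounds. Its score there is at most $\ell\Delta_j(\frac14-\frac32)$. The current phase adds at most $\ell\Delta_j$, so the total is negative.

**Step 3: guesses.** Consider $T^3$ experts. Expert $i$ guesses $\bot$ until the $i$-th string enters the list, and guesses that string afterwards. At least one expert always guesses $\bot$.

The signal reveals the scores of all experts in every round, and the scores have range $3\Delta_j$. Draw the guess using exponential weights. The standard regret bound and Azuma's inequality give regret $O(\Delta_j\sqrt{n\ln T})$ against all experts on all prefixes, with probability at least $1-T^{-6}$. By Step 2, no fixed guess beats the best expert by more than $CN_j$ on any prefix.

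**Step 4: total.** A comparator that probes has utility zero and can be ignored. Each probe of the learner loses at most one. Component $j$ starts at most $2+\log_2(n/n_j)$ phases. The regret is therefore at most
$$2c\sqrt n+O\Big(\sum_{j:\,n_j<n}c\sqrt{n_j}\,\big(1+\log_2(n/n_j)\big)\Big)+O\big(T^{-1/8}\sqrt{n\ln T}\big).$$
The numbers $n_j$ decrease geometrically, so this is $O(c\sqrt n)$. The total failure probability is at most $T^{-4}$. ∎

### Proof of Proposition 4.4

**Step 1: the adversary.** For each $j$, divide $[T]$ into $2^j$ blocks of length $H_j=T/2^j$. Draw in advance an independent uniform string of $S_j$ for each block, and use it as the secret throughout that block.

Retire this string permanently after the $N_j$-th probe of component $j$ in the block, or after the block ends, whichever comes first. Call a block *cut* if it contains at least $N_j$ probes of component $j$. Let $k_j$ be the number of cut blocks.

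**Step 2: secrets are not found.** A *hit* occurs if the learner guesses or watches the string of a block, during that block and before the adversary retires it.

Fix one block, all the other strings, and the learner's randomness. The run before the block does not depend on its string. Until a hit or retirement, the run depends on the string only through at most $N_j$ parity bits. For each sequence of answers, the learner tries at most $T(T^3+1)$ strings. The probability of a hit in this block is thus at most
$$2^{N_j}\,T(T^3+1)\,2^{-2N_j}.$$
There are at most $T$ blocks in total, and $N_j\ge T^{3/8}$. With probability at least $1-1/(2T)$, there is no hit and the drawn strings are distinct. On this event the learner earns $0$ in rounds with a probe, and at most $1/2$ in all other rounds.

**Step 3: the losses add up.** Let $x^\bot$ guess $\bot$ in every component. For $s\in[T]$, let $x^s$ guess, in each component, the string of the block containing $s$. Neither decision probes, and both have empty watch lists.

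On $[s,T]$, the $j$-th guess of $x^s$ scores $\Delta_j$ until it is retired, and $0$ afterwards. Summed over all $s$ in an uncut block, its total score is at least
$$\Delta_jH_j^2/2=TN_j/2.$$
The learner makes at least $\sum_jk_jN_j$ probes. On the event of Step 2,
$$\frac1T\sum_{s=1}^T\Big(R_{[s-1]}(x^\bot)+R_{[s,T]}(x^s)\Big)\ge\sum_{j=1}^L\Big(\frac{k_jN_j}2+\frac{(2^j-k_j)N_j}2\Big)=\frac{Lc\sqrt T}2.$$

The left-hand side is always at least $-T$, and $Lc\sqrt T/2\le T$. Its expectation is therefore at least $Lc\sqrt T/2-1$. Fix the strings and a value of $s$ for which the conditional expectation is at least this large. The two intervals and their comparators are now deterministic, and one of them carries at least half of the bound. ∎

## B Omitted Proofs from Sections 6 and 7

### Proof of Lemma 6.1

Let $\mathbb E_t$ condition on the past and on $u_t$. The choice of $J$ gives $\eta/p_j=4\sqrt{\Lambda/n_j}\le1$. We also have $\Lambda/\eta=E$ and $\eta H_j/p_j=4E$.

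**Step 1: concentration.** Let $Y_t\in[0,1/p]$ have conditional mean $y_t\le1$, where $p\ge\eta$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E_te^{\pm\eta Y_t}\le1\pm\eta y_t+\eta^2/p.\tag{3}$$
For a fixed interval $Q$, Markov's inequality then gives $|(Y-y)(Q)|\le E+\eta|Q|/p$, except with probability $2e^{-\Lambda}$.

Apply this with $p=p_j$ to $\hat\mu_{t,j}$, to $\hat\nu_t$, and to $\hat v_{t,j}=\mathbb 1[\text{train }j]\,v_t/p_j$. For $|Q|\le H_j$, each deviation is at most $5E$, which proves (b). Applying it with $p=1$ to $u_t(x_t)$ proves the last assertion of the lemma.

**Step 2: weights.** By (3),
$$\mathbb E_tZ_t\le\sum_jw_{t,j}(1+\eta\mu_{t,j})\le e^{\eta\nu_t}.$$
Hence $\sum_{t\in Q}\ln Z_t\le\eta\,\nu(Q)+\Lambda$, except with probability $e^{-\Lambda}$.

All weights lie in $[T^{-2},1]$, and $(1-1/T)^T\ge1/4$. Unrolling the update gives
$$\sum_{t\in Q}\ln Z_t\ge\eta\,\hat\mu_j(Q)-\eta^2|Q|/p_j-\ln(4T^2).$$
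It follows that $(\hat\mu_j-\nu)(Q)\le6E$. Step 1 then gives $(\mu_j-\nu)(Q)\le11E$, which proves (a).

**Step 3: copies.** The number of rounds that train level $j$ in one of its blocks is binomial with mean $n_j/4$. It exceeds $n_j$ with probability at most $(e/4)^{n_j}\le e^{-\Lambda}$.

Condition on the past at the start of a copy. On its training rounds, the copy faces an adaptive adversary. Indeed, everything between two updates can be simulated from the copy's state, and its next decision is drawn afresh after the utility has been chosen. If the epoch ends early, extend this adversary arbitrarily.

Thus, except with probability $\delta/(2T^2)$, every prefix $Q$ of the epoch containing at most $n_j$ training rounds satisfies
$$(\hat v_j-\hat\mu_j)(Q)\le\overline R(n_j)/p_j.$$
Adding two deviations from Step 1 proves (c).

There are at most $T^3$ pairs $(j,Q)$ and at most $T^2$ copies. The total failure probability is at most $10T^3e^{-\Lambda}+\delta/2=\delta$. ∎

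### Proof of Lemma 6.2

For (i), remove the last round of $Q$. What remains is either empty or a suffix that was tested without causing an abort. By (b), its sum of $\nu-\mu_j$ is at most $5D_j$. The last round adds at most $1\le D_j$.

Statement (ii) is the sum of (a) and (c).

For (iii), let $Q$ be the suffix that caused the abort. By (b), $(\nu-\mu_j)(Q)\ge3D_j$. By (a), $(\nu-\mu_j)(e\setminus Q)\ge-D_j$. Hence $(\nu-\mu_j)(e)\ge2D_j$. Subtracting this from (c) gives $(v-\nu)(e)\le-D_j$. ∎

### Proof of Theorem 7.1

Work on the event of Lemma 6.1.

**Step 1: the mixture.** A prefix of a level-$j$ block consists of whole aborted epochs, followed by at most one prefix of an epoch. By Lemma 6.2, its sum of $v-\nu$ is at most $2D_j$.

Let $I$ be any interval. Discard fewer than $H_J=\sqrt{Tn_J}\le8E$ initial rounds, so that the remainder is empty or starts a level-$J$ block. Repeatedly remove the intersection of $I$ with the longest block that starts at the current round. The lengths of these blocks strictly increase, so each level is used at most once. Therefore
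$$(v-\nu)(I)\le8E+2D\le3D\qquad\text{for every interval }I.\tag{4}$$

**Step 2: training.** Fix $j$ and put $\psi_j=(v-\mu_j)+(v-\nu)$. Split $I$ at the boundaries of level-$j$ epochs.

On the first piece, write $\psi_j=2(v-\nu)+(\nu-\mu_j)$. By (4) and (i), its sum is at most $6D+6D_j$.

Every later piece is a prefix of an epoch. A whole aborted epoch contributes at most $0$, by (c) and (iii). Any other piece contributes at most $3D_j$, by (c) and (ii). Such a piece ends either a block or the interval $I$, so there is at most one in each block. Hence
$$\psi_j(I)\le6D+6D_j+3\cdot2^jD_j.$$

**Step 3: total.** We have
$$v-a=(1-2P)(v-\nu)+\sum_jp_j\psi_j,$$
and $1-2P\ge0$. Using $p_j\le1/4$ and $2^jp_j=1/4$,
$$(v-a)(I)\le3D+\sum_jp_j(6+3\cdot2^j)D_j\le\tfrac{21}4D.$$
Adding $2E\le D/4$ gives $R_I(\xi)\le6D$. ∎

### Proof of Corollary 7.2

For the upper bound, apply Theorem 7.1 with $\delta=1/T$. Then $\Lambda=O(c^2)$ and $J=O(\ln T)$, and each term of the sum equals $c\sqrt T$.

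For the lower bound, apply Theorem 4.5 with $c$ divided by a sufficiently large universal constant. The resulting problem has static bound $c\sqrt n$. A weakly adaptive bound $W$ at confidence $1/T$ implies $\mathbb E\,R_I(x)\le W+1$ for all $I$ and $x$, so $W=\Omega(c\sqrt T\ln T)$. ∎

## C Omitted Proofs from Section 8

### Proof of Corollary 8.1

We follow the self-bounding argument of [8, 5], using the Euclidean norm.

Set $\gamma=1/(48\sqrt m\,W)$, $\boldsymbol\lambda_1=\boldsymbol0$ and $\boldsymbol\lambda_{t+1}=[\boldsymbol\lambda_t+\gamma\boldsymbol g_t(x_t)]^+$. Let $M_t$ be the least power of two that is at least $1+\max_{s\le t}\|\boldsymbol\lambda_s\|_1$. Run Algorithm 1 on the utilities
$$\frac12+\frac{f_t-\langle\boldsymbol\lambda_t,\boldsymbol g_t\rangle}{2M_t},$$
and restart it whenever $M_t$ changes.

**Step 1: two inequalities.** For each interval $I$ there is a deterministic $\xi_I$ with $\bar{\boldsymbol g}_t(\xi_I)\le\boldsymbol0$ for all $t$ and $\sum_{t\in I}\bar f_t(\xi_I)\ge\mathtt{Opt}_I$. In the stochastic case, take the maximizer. In the adversarial case, mix the best decision on $I$, with weight $\rho/(1+\rho)$, with $\xi^\circ$.

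Apply Theorem 7.1 to each of the at most $T$ runs, against $\xi^\circ$ and all the $\xi_I$. The failure probability is at most $\delta/2$. In the stochastic case there are only two comparators. Azuma's inequality replaces their normalized utilities by the conditional means, with error at most $W$ on every interval, except with probability $\delta/2$.

The scales of successive runs at least double. Thus, for all these comparators $\xi$ and all intervals $I$,
$$\sum_{t\in I}\Big[\bar f_t(\xi)-\langle\boldsymbol\lambda_t,\bar{\boldsymbol g}_t(\xi)\rangle-f_t(x_t)+\langle\boldsymbol\lambda_t,\boldsymbol g_t(x_t)\rangle\Big]\le8M_TW.\tag{5}$$
For $I=[s,e]$, the dual update gives
$$\|\boldsymbol\lambda_{e+1}\|_2^2\le\|\boldsymbol\lambda_s\|_2^2+2\gamma\sum_{t\in I}\langle\boldsymbol\lambda_t,\boldsymbol g_t(x_t)\rangle+\gamma^2mT.\tag{6}$$
Since $W^2\ge T$, we have $\gamma^2mT\le1$.

**Step 2: bounded multipliers.** Let $Y=\|\boldsymbol\lambda_{e+1}\|_2$ be the largest norm of a multiplier, and suppose $Y>2/\rho$. Let $s-1\le e$ be the last index up to $e$ at which the norm is at most $2/\rho$. Then $\|\boldsymbol\lambda_s\|_2\le3/\rho$, and $\rho\|\boldsymbol\lambda_t\|_1>2$ throughout $[s,e]$.

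Applying (5) to $\xi^\circ$ gives
$$\sum_{t=s}^e\langle\boldsymbol\lambda_t,\boldsymbol g_t(x_t)\rangle\le8M_TW.$$
Moreover, $M_T\le2(1+\sqrt m\,Y)\le3\sqrt m\,Y$. Inequality (6) now yields $Y^2\le9/\rho^2+Y+1$. As $\rho\le1$, this implies $Y\le4/\rho$.

In every case, therefore, $Y\le4/\rho$ and $M_T\le10\sqrt m/\rho$.

**Step 3: guarantees.** For any $I=[s,e]$, the dual update gives
$$\sum_{t\in I}g_{t,i}(x_t)\le\frac{\lambda_{e+1,i}}\gamma\le\frac{192\sqrt m\,W}\rho.$$
Applying (5) to $\xi_I$, and then using (6), gives
$$\mathtt{Opt}_I-\sum_{t\in I}f_t(x_t)\le8M_TW+\frac{\|\boldsymbol\lambda_s\|_2^2+1}{2\gamma}.$$
The right-hand side is $O(\sqrt m\,W/\rho^2)$. When $s=1$ we have $\boldsymbol\lambda_s=\boldsymbol0$, and it is $O(\sqrt m\,W/\rho)$. ∎
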